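# The Square-Root Rule for Cross-Validated Early Stopping Ends at Condition Number Two

Claude

*Autonomous unpublished manuscript*

***Abstract*—The worst-case cost of cross-validated early stopping is determined up to absolute constants. We treat gradient flow in the quadratic Gaussian model of a realizable network with $m$ parameters and $t$ examples. The initial point is arbitrary, and the Fisher information matrix has condition number at most $\kappa$. For $\kappa<2$, the best validation fraction is of order $m^{-1/2}$, as in the theory of Amari *et al.* It is of order $m^{-2/5}$ at $\kappa=2$ and $m^{-1/3}$ for every $\kappa>2$. The corresponding excess errors are of order $m^{1/2}/t$, $m^{3/5}/t$, and $m^{2/3}/t$. For $\kappa\ge3/2$, no rule that reads only the training and validation curves has a smaller order of worst-case excess over optimal stopping. The threshold two persists for large linear networks with i.i.d. Gaussian examples and bounded initial error, once $t/m$ exceeds a constant depending on $\kappa$.**

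***Index Terms*—Condition number, cross-validation, early stopping, lower bounds, overtraining.**

## I. Introduction

Gradient descent is often stopped at the time when the error on a held-out set is smallest. This has two costs: the held-out examples are lost to training, and the stopping time inherits their noise. The division of the examples has to balance the two.

Amari, Murata, Müller, Finke, and Yang [1] calculated this balance for a realizable network with $m$ parameters and a large number $t$ of examples. Let us measure excess generalization error in units of $1/(2t)$, so that exhaustive training has error $m$. They found that a fraction of about $1/\sqrt{2m}$ should be held out, and that the error is then about $m+\sqrt{2m}$. For the intermediate range, where the initial point matters, they suggested the same split as a guideline and left the theory open.

Their calculation transforms the Fisher information matrix to the identity, which makes the trajectory straight. Ordinary gradient descent is not invariant under this transformation. We ask how much anisotropy the square-root rule can tolerate if it is to hold for every initial point.

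Several earlier results bear on this question. Kearns [2] studied the split by optimizing an upper bound. Feng and Simon [3] proved a hold-out oracle inequality whose remainder contains the geometric mean of the oracle risk and a parametric term. Up to a logarithm, that remainder has the form of our upper bound for large $\kappa$. Maillard [4] analyzed the hold-out criterion locally in density estimation, under a monotonicity assumption that excludes jumps between distant minima. Nearly tied, distant candidates are a known cause of slow rates [5]. Baldi and Chauvin [6] and Heckel and Yilmaz [7] showed that learning curves of linear networks can have several minima. Stephenson *et al.* [8] gave conditions under which a sufficiently flat spectrum makes the leave-one-out loss of ridge regression quasiconvex. To our knowledge, the threshold, the critical exponent, and the matching lower bounds below are new.

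We work in the quadratic Gaussian model underlying [1], with continuous time (Section II). For a fixed bound $\kappa$ on the condition number, the worst-case orders are as follows (Sections III and IV).

| | $\kappa<2$ | $\kappa=2$ | $\kappa>2$ |
|---|---|---|---|
| Best validation fraction | $m^{-1/2}$ | $m^{-2/5}$ | $m^{-1/3}$ |
| Excess error at that fraction | $m^{1/2}$ | $m^{3/5}$ | $m^{2/3}$ |
| Excess error at the split of [1] | $m^{1/2}$ | $m^{2/3}$ | $m^{3/4}$ |

The excess may be measured against exhaustive training or against optimal stopping, both using all the examples. Our bounds are uniform in $\kappa$, and they show that the transition has width $m^{-1/5}$.

For $\kappa\ge3/2$, we then prove that no other use of the two learning curves improves the order of the excess over optimal stopping (Section V). Section VI establishes the threshold for linear networks with random Gaussian inputs, when $t$ is at least a sufficiently large multiple of $m$. Section VII concludes.

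## II. The Quadratic Model

Let $w_0$ be the teacher, $w(0)$ the initial point, and $G$ the Fisher information matrix. Assume $m\ge3$. After rescaling time, the eigenvalues $\lambda_i$ of $G$ lie in $[1,\kappa]$. We use the coordinates $z=\sqrt t\,G^{1/2}(w-w(0))$ in an eigenbasis of $G$, and denote the teacher in these coordinates by $\theta$. A *network* is a pair $(G,\theta)$, with $\theta\in\mathbb R^m$ unrestricted.

Let $rt$ examples be used for training and $r't$ for validation, where $r+r'=1$. The maximum likelihood estimators from the two sets are

$$X=\theta+\xi/\sqrt r,\qquad Y=\theta+\eta/\sqrt{r'} \tag{1}$$

where $\xi,\eta$ are independent standard normal vectors. Gradient flow gives

$$z_i(s)=(1-h_i(s))X_i,\qquad h_i(s)=e^{-\lambda_is},\qquad 0\le s\le\infty .$$

Up to additive constants, the generalization, training, and validation errors are

$$L(s)=|z(s)-\theta|^2,\quad T(s)=|z(s)-X|^2,\quad V(s)=|z(s)-Y|^2. \tag{2}$$

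These are the expansions (12), (13), and (28) of [1] without their remainders. They are exact for a linear network with unit Gaussian noise whose inputs have empirical second moment $G$ in both sets. In Sections III–V, (1) and (2) define the model.

Let $\hat s$ minimize $V$. We compare three errors:

1) cross-validated stopping, $\mathcal E_{\rm cv}=E[L(\hat s)]$;
2) exhaustive training with $r=1$, $\mathcal E_{\rm all}=m$;
3) optimal stopping with $r=1$, $\mathcal E_{\rm opt}=E[\min_sL(s)]\le m$.

We describe the split by $\nu=r/r'$ and assume $1\le\nu\le m$. Other splits have worst-case excess at least of order $m$, by (12) below. Define

$$\Psi(\nu)=\begin{cases}\min\{\nu/(2-\kappa),\ m^{1/3}\nu^{2/3}\},&1\le\kappa<2,\\[2pt] \max\{m^{1/3}\nu^{2/3},\ \sqrt{(1-2/\kappa)m\nu}\},&\kappa\ge2,\end{cases} \tag{3}$$

and

$$\Phi(\nu)=m/\nu+\Psi(\nu),\qquad \Phi^*=\min_{1\le\nu\le m}\Phi(\nu).$$

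Note that $\nu\le\Psi(\nu)\le m$, $\Psi(1)\le\sqrt m$, and $\Phi(\nu)\ge2\sqrt m$.

Except in Section VI and Appendix C, $c$ and $C$ denote positive absolute constants. The symbol $\asymp$ denotes equality up to such constants.

## III. Upper Bound for Cross-Validated Stopping

The mean learning curve is

$$R(s)=E[L(s)]=\sum_i\{\theta_i^2h_i^2+(1-h_i)^2\}+\frac1\nu\sum_i(1-h_i)^2 . \tag{4}$$

The last term is absent when $r=1$. Let $s^*$ minimize $R$, and put $R^*=R(s^*)$, $\Delta(s)=R(s)-R^*$, and $h_i^*=h_i(s^*)$.

Multiplying all vectors by $\sqrt r$ multiplies all errors by $r\in[1/2,1]$. After renaming the teacher, this gives the *normalized form*

$$X=\theta+\xi,\quad Y=\theta+\sqrt\nu\,\eta,\quad R=m+\sum_i(a_ih_i^2-2h_i) \tag{5}$$

where $a_i=\theta_i^2+1$.

The number two enters through the variable $v=e^{-2s}$. The $i$th summand in (5) is $a_iv^{\lambda_i}-2v^{\lambda_i/2}$, which is convex in $v$ when $1\le\lambda_i\le2$. We need a quantitative version of this observation on both sides of two.

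*Lemma 1:* For $p\in[1/2,3]$ and $u,v\ge0$,

$$u^p+v^p-2\Big(\frac{u+v}2\Big)^p=K(p-1)(u^{p/2}-v^{p/2})^2$$

for some $K\in[c,C]$.

*Proof:* By homogeneity and symmetry, take $(u,v)=(1+e,1-e)$ with $0<e\le1$. The left side is

$$p(p-1)\int_{-e}^e(e-|z|)(1+z)^{p-2}\,dz .$$

For $e\le1/2$, both the integral and $(u^{p/2}-v^{p/2})^2$ are of order $e^2$. Both increase with $e$. Both are bounded, the integral because $e-|z|\le1+z$. ■

We now bound the distance from the optimal point in terms of the excess error.

*Lemma 2:* In the normalized form, let $D(s)^2=\sum_ia_i(h_i(s)-h_i^*)^2$. Then

$$\nu D(s)^2\le C\,\Psi(\nu)\{\Psi(\nu)+\Delta(s)\}.$$

*Proof:* By (3), it suffices to show

$$D^2\le C\{\Delta+\sqrt{m\Delta}+(1-2/\kappa)_+m\} \tag{6}$$

and, when $\kappa<2$, also $D^2\le C\Delta/(2-\kappa)$.

All the differences $h_i-h_i^*$ have the same sign. Hence

$$D^2\le\Big|\sum_ia_i(h_i^2-h_i^{*2})\Big|\le\Delta+2\sum_i|h_i-h_i^*|. \tag{7}$$

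This proves (6) for $\kappa>3$. Let $\kappa\le3$, and put $\varphi_i=(\sqrt{h_i}-\sqrt{h_i^*})^2$ and $\varphi=\sum_i\varphi_i$. We first show

$$D^2\le\Delta+C\varphi . \tag{8}$$

If $|s-s^*|\ge1$, then $|h_i-h_i^*|\le\coth(1/4)\varphi_i$, and (7) applies. If $|s-s^*|<1$, then

$$(h_i-h_i^*)^2\le C(s-s^*)^2h_i^{*2},\qquad \varphi_i\ge c(s-s^*)^2h_i^* .$$

The condition $R'(s^*)\ge0$ gives $\sum_ia_ih_i^{*2}\le3\sum_ih_i^*$, so (8) holds in this case too.

Next, let $\bar s$ correspond to the midpoint of $e^{-2s}$ and $e^{-2s^*}$. Since $R(\bar s)\ge R^*$, we have $\Delta\ge R(s)+R^*-2R(\bar s)$. Lemma 1, with $p=\lambda_i$ and $p=\lambda_i/2$, gives

$$\Delta\ge c\sum_i\{(\lambda_i-1)(h_i-h_i^*)^2+(2-\lambda_i)_+\varphi_i\}-C(\kappa-2)_+\varphi .$$

For $\kappa<2$, this implies $\varphi\le C\Delta/(2-\kappa)$. In all cases, both $(h_i-h_i^*)^2$ and $\varphi_i$ are at least $\varphi_i^2$, so the sum is at least $\varphi^2/m$. Thus

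$$\varphi\le C\{\sqrt{m\Delta}+(\kappa-2)_+m\}.$$

Substitution in (8) proves both bounds. ■

*Lemma 3:* There are random variables $M,M_0\ge0$, with $E[M]\le C\Psi(\nu)$ and $E[M_0]\le C\sqrt m$, such that for all $s$

$$|V(s)-V(s^*)-\Delta(s)|\le\tfrac12\Delta(s)+M, \tag{9}$$

$$|L(s)-L(s^*)-\Delta(s)|\le\tfrac12\Delta(s)+M_0 . \tag{10}$$

The statement about $L$ also holds for $r=1$.

The proof is in Appendix A. By (10), every random time $\tau$ satisfies

$$E[L(\tau)]\ge R^*+\tfrac12E[\Delta(\tau)]-C\sqrt m . \tag{11}$$

*Theorem 1:* In the quadratic model, for every network with condition number at most $\kappa$ and every $\nu\in[1,m]$,

$$\mathcal E_{\rm cv}\le\mathcal E_{\rm opt}+C\Phi(\nu).$$

*Proof:* Since $V(\hat s)\le V(s^*)$, (9) gives $\Delta(\hat s)\le2M$. Then (10) gives $\mathcal E_{\rm cv}\le R^*+C\Psi(\nu)+C\sqrt m$. By (4), $R^*$ exceeds its value at $r=1$ by at most $m/\nu$. That value is at most $\mathcal E_{\rm opt}+C\sqrt m$, by (11). ■

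## IV. Lower Bound and Optimal Split

The first example is the geometry of [1].

*Lemma 4:* Let $G=I$, and let $\theta$ tend to infinity along $e_1$. For every split, $E[\min_sL(s)]\to(m-\frac12)/r$ and

$$\liminf\mathcal E_{\rm cv}\ge\frac{m-1/2}{r}+\frac1{2r'} . \tag{12}$$

For $\nu\in[1,m]$, the bound (12) is uniform in $\nu$, and its right side is at least $m+\frac12(m/\nu+\nu)$.

*Proof:* Seen from $\theta$, the trajectory tends to the half-line $\{\xi/\sqrt r-ue_1:u\ge0\}$. Optimal stopping replaces the first coordinate of the endpoint by $\min(\xi_1/\sqrt r,0)$. Cross-validation replaces it by $\min(\xi_1/\sqrt r,\eta_1/\sqrt{r'})$, whose second moment is $(1/r+1/r')/2$. Apply dominated convergence in the first case and Fatou's lemma in the second. The same argument along convergent sequences of splits gives uniformity. Finally, the right side of (12) equals $(1+1/\nu)\{m+(\nu-1)/2\}$. ■

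The harder examples have two distinct eigenvalues, $1$ and $k$. We tune the bias in the slow directions so that it nearly cancels the variance saved by stopping in the fast directions.

*Lemma 5:* Let $\delta=10^{-4}$, $\kappa\ge3/2$, $\nu_0\in[1,m]$, and $0<\beta\le1/2$. There are

$$k\in[\tfrac32,\min(\kappa,\tfrac{17}8)],\quad H\in(0,\tfrac18],\quad\alpha\in[1,C],\quad\gamma\in(0,C]$$

with the following properties. Put

$$x_1=H^{1/k},\quad b=mH/x_1^2,\quad A_1=\alpha b,\quad A_2=\max(m,b),\quad U=mH\gamma,$$

$$F(x)=A_1x^2-2mx^k+A_2x^{2k}.$$

Then

$$F(x_1y)\ge U(y^2-\delta)\quad(y\ge0),\qquad F(x_1)\le2U, \tag{13}$$

$$mH\gamma^2=\beta\nu_0,\qquad c\beta\Psi(\nu_0)\le U\le\Psi(\nu_0). \tag{14}$$

*Proof:* Put $\rho=\nu_0/m$. We have $F(x_1y)=mHf(y)$, where

$$f(y)=\alpha y^2-2y^k+Jy^{2k},\qquad J=\max(H,H^{2-2/k}).$$

Suppose first that $1-2/\kappa\le\rho^{1/3}$. Take

$$\varepsilon=\max(2-\kappa,\tfrac12\rho^{1/3}),\quad k=2-\varepsilon,\quad\gamma=\frac{\varepsilon}{2\delta},\quad\alpha=2+\gamma,\quad H=\frac{\beta\rho}{\gamma^2}.$$

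Then $\varepsilon\le1/2$, $H\le\varepsilon/4$, and $J=H^{1-\varepsilon/k}\le\varepsilon^{1-\varepsilon}\le\gamma$. Thus $f(1)\le2\gamma$. From $y^{2-\varepsilon}\le(1-\varepsilon)y^2+\varepsilon y$ we obtain

$$f(y)\ge\gamma y^2+2\varepsilon(y^2-y)\ge\gamma(y^2-\delta).$$

Also $U=2\delta\beta\nu_0/\varepsilon$, and $\nu_0/\varepsilon$ lies between $\Psi(\nu_0)$ and $2\Psi(\nu_0)$.

Suppose next that $1-2/\kappa>\rho^{1/3}$. Take

$$\varepsilon=\min(\kappa-2,\tfrac18),\quad k=2+\varepsilon,\quad H=\frac\varepsilon{1+\varepsilon},\quad\gamma=\sqrt{\beta\rho/H},\quad\alpha=2-H+\gamma .$$

Now $J=H$ and $f(1)=\gamma$. The weighted arithmetic-geometric mean inequality gives $2y^\varepsilon\le2-H+Hy^{2+2\varepsilon}$, so $f(y)\ge\gamma y^2$. The ratio $H/(1-2/\kappa)$ lies in $[1/9,2]$. Therefore $\gamma\le3$, and $U=\sqrt{\beta Hm\nu_0}$ satisfies (14). ■

Let $\mathcal N_d$ be a network with $d$ eigenvalues equal to $1$ and $m-d$ equal to $k$. Its teacher has components in the two eigenspaces with

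$$|\theta^{(1)}|^2=A_1-d,\qquad|\theta^{(2)}|^2=A_2-(m-d).$$

Write $x=e^{-s}$ and $y=x/x_1$, and let $s_1$ be the time at which $y=1$. For $r=1$, or in the normalized form, the mean learning curve of $\mathcal N_d$ is

$$R=m+F(x)-2d(x-x^k). \tag{15}$$

*Theorem 2:* In the quadratic model, let $\kappa\ge1$.

(a) For every $\nu\in[1,m]$, some network with condition number at most $\kappa$ has $\mathcal E_{\rm cv}\ge m+c\Phi(\nu)$.

(b) A single such network has $\mathcal E_{\rm cv}\ge m+c\Phi^*$ for all $\nu\in[1,m]$.

*Proof:* Let $\nu_*\in[1,m]$ solve $m/\nu=\Psi(\nu)$. Take $\nu_0=\nu$ for (a) and $\nu_0=\nu_*$ for (b). Lemma 4 supplies an excess of $c(m/\nu+\nu)\ge c\sqrt m$. It therefore remains to obtain an excess of $c\Psi(\nu_0)$ when $\kappa\ge3/2$ and $\Psi(\nu_0)/\sqrt m$ exceeds a large constant.

Apply Lemma 5 with $\beta=10^{-3}$. Then $U/\sqrt m$ is large, and so is $A_1\ge U/C$. Use $\mathcal N_1$ in the original coordinates (1), with $\theta_1>0$. By (4), (13), and (15),

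$$R(s)\ge m-2+U(y^2-\delta)+\frac m\nu(1-x)^2,\qquad R(s_1)\le m+2U+\frac m\nu . \tag{16}$$

If $m/\nu\ge U$, then $y\ge x$ gives $R^*\ge m-2+U(\frac12-\delta)$, and (11) finishes the proof.

Assume $m/\nu<U$. Then $\nu\ge\nu_0$ in both cases, since in (b) we have $U\le m/\nu_*$. By (11) and (16),

$$E[L(s_1)-\min_sL(s)]\le4U .$$

Markov's inequality shows that, with probability at least $1/4$,

$$L(s_1)-\min_sL(s)\le16U\quad\text{and}\quad X_1\ge\theta_1 .$$

Given $X$, with probability at least $1/8$,

$$\eta_1\le-\tfrac12\quad\text{and}\quad X^{(2)}\cdot\eta^{(2)}\le0 .$$

Up to a term independent of $s$,

$$V(s)=L(s)+\frac2{\sqrt{r'}}\{xX_1\eta_1+x^kX^{(2)}\cdot\eta^{(2)}\}.$$

When all four inequalities hold, every $s$ with $y\le1/4$ therefore satisfies

$$V(s_1)-V(s)\le16U-\tfrac34\sqrt{\nu_0}\,x_1\theta_1\le16U-\frac{3U}{4\sqrt{2\beta}}<0 .$$

Here we used $x_1^2\theta_1^2\ge mH/2$ and (14). Thus cross-validation stops at $y>1/4$ with probability at least $1/32$. From (11) and (16),

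$$\mathcal E_{\rm cv}\ge\tfrac12\{R^*+E[R(\hat s)]\}-C\sqrt m\ge m+U\Big(\frac1{1024}-\delta\Big)-C\sqrt m\ge m+cU .\qquad■$$

By (b), even a split chosen with knowledge of the teacher cannot avoid the loss.

*Corollary 1:* In the quadratic model, the suprema of $\mathcal E_{\rm cv}-\mathcal E_{\rm all}$ and of $\mathcal E_{\rm cv}-\mathcal E_{\rm opt}$ over networks with condition number at most $\kappa$ are both of order $\Phi(\nu)$, for $\nu\in[1,m]$. Moreover,

$$\Phi^*\asymp\begin{cases}\sqrt{m/(2-\kappa)},&\kappa\le2-m^{-1/5},\\ m^{3/5},&|\kappa-2|\le m^{-1/5},\\ (1-2/\kappa)^{1/3}m^{2/3},&\kappa\ge2+m^{-1/5}.\end{cases}$$

This order is attained if and only if $r'\asymp\Phi^*/m$.

*Proof:* The first statement follows from Theorems 1 and 2, since $\mathcal E_{\rm opt}\le m$. The function $\Psi(\nu)/\sqrt\nu$ is nondecreasing, and $\Psi(\nu)/\nu$ is nonincreasing. Hence $\Phi(\nu)\asymp\Phi^*$ exactly when $\nu\asymp\nu_*$. Solving $m/\nu=\Psi(\nu)$ gives the formula. ■

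The split of [1] is $\nu=\sqrt{2m-1}$. Substituting it in $\Phi$ gives the last row of the table in Section I.

## V. Arbitrary Stopping Rules

One might hope to gain by smoothing the validation curve, by using a patience parameter, or by comparing the two curves. Let us call $\tau$ a *curve rule* if it is a measurable, possibly randomized, function of the entire curves $T(\cdot)$ and $V(\cdot)$. It may depend on $m$, $\nu$, and $\kappa$, but it is not given $G$ or $\theta$.

We use Le Cam's two-point method, with networks that differ in the number of slow directions.

*Lemma 6:* There are absolute constants $\beta$ and $K_1$ with the following property. Let $\kappa\ge3/2$ and $\Psi(\nu)\ge K_1m/\nu$. Apply Lemma 5 with $\nu_0=\nu$, and put $\bar d=\lceil6U/x_1\rceil$. Then $\mathcal N_1$ and $\mathcal N_{\bar d}$ are well defined. In the normalized form, their laws of $(T,V)$ are within total variation distance $1/2$.

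The proof is in Appendix B.

*Theorem 3:* In the quadratic model, let $\kappa\ge3/2$ and $\nu\in[1,m]$. For every curve rule $\tau$, some network with condition number at most $\kappa$ has

$$E[L(\tau)]\ge\mathcal E_{\rm opt}+c\Phi(\nu).$$

*Proof:* The first statement of Lemma 4 gives an excess of $cm/\nu$ for every rule. We may thus assume $\Psi(\nu)\ge K_1m/\nu$, with $K_1$ as large as we wish. Since $\Psi(\nu)\ge\nu$, this gives $\Psi(\nu)\ge\sqrt{K_1m}$, so $U/\sqrt m$ is large.

Consider the two networks of Lemma 6. For $\mathcal N_1$, we have $R^*\le m$. By (13) and (15), $\Delta\ge U/20$ whenever $y>1/4$.

For $\mathcal N_{\bar d}$, we use $x_1^{k-1}\le H^{1/3}\le1/2$ to obtain

$$R(s_1)\le m+2U-\bar dx_1,\qquad R(s)\ge m-\delta U-\tfrac12\bar dx_1\quad(y\le\tfrac14).$$

Hence $\Delta\ge U/2$ whenever $y\le1/4$.

By Lemma 6, under one of the two networks the rule stops on the costly side of $y=1/4$ with probability at least $1/4$. Then (11) gives $E[L(\tau)]\ge R^*+cU$. Undoing the normalization only increases this gap, and $R^*\ge\mathcal E_{\rm opt}$ in the original coordinates by (4). ■

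Together with Theorem 1, this shows that plain minimization of the validation error is minimax among curve rules, up to a constant factor, for $\kappa\ge3/2$.

## VI. Intermediate Range with Random Inputs

We now drop the model (1). Consider a linear network with i.i.d. $N(0,G)$ inputs and independent $N(0,1)$ output noise, trained by gradient flow on its empirical squared error. Assume that $rt$ is an integer and that

$$(w(0)-w_0)^TG(w(0)-w_0)\le1 . \tag{17}$$

In the same units as before, $L(s)=t(w(s)-w_0)^TG(w(s)-w_0)$. The time $\hat s$ minimizes the empirical validation error, and $\mathcal E_{\rm cv}=E[L(\hat s)]$. Exhaustive training on all the examples has error $\mathcal E_{\rm all}=tm/(t-m-1)$.

*Theorem 4:* Fix $\kappa\ge1$ with $\kappa\ne2$. There are $c,C>0$, depending only on $\kappa$, such that the following holds for $m\ge C$ and $t\ge Cm$.

(a) Let $\kappa<2$ and $\sqrt m\le\nu\le2\sqrt m$. Every such network with condition number at most $\kappa$ satisfies

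$$\mathcal E_{\rm cv}\le\mathcal E_{\rm all}+C\sqrt m .$$

(b) Let $\kappa>2$ and $G={\rm diag}(1,\kappa,\dots,\kappa)$. For each $\nu\in[1,m]$, there is a teacher satisfying (17), with $w_0-w(0)$ parallel to $e_1$, such that

$$\mathcal E_{\rm cv}\ge\mathcal E_{\rm all}+c\,(m/\nu+\sqrt{m\nu})\ge\mathcal E_{\rm all}+c\,m^{2/3}.$$

The proof is in Appendix C. Part (a) includes the split of [1]. Part (b) shows that the benefit of cross-validated stopping seen in the simulations of [1] is not guaranteed when $t$ is proportional to $m$.

## VII. Concluding Remarks

In the quadratic model, the square-root rule holds uniformly over initial points exactly when the bound on the condition number is below two. In that range, the mean learning curve is convex after a change of time, with enough curvature to locate its minimum. At two, the curvature can degenerate. Above two, one slow direction suffices to create distant, nearly tied minima.

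Theorem 3 concerns the information in the two curves of a single run. If $G$ and the noise level are known, Mallows' criterion achieves an excess of $O(\sqrt m)$ in the quadratic model without a validation set [9]. Retraining and multifold cross-validation also lie outside the theorem.

Our results are worst-case orders for gradient flow. They do not identify the best constants or describe typical teachers. With random inputs, the critical case $\kappa=2$, the range of $t$ close to $m$, and nonlinear networks remain open.

## Appendix A: Proof of Lemma 3

We use the chaining and slicing argument for ordered smoothers [9], [10], with Lemma 2 controlling the size of the slices. In the normalized form, $W(s)=V(s)-V(s^*)-\Delta(s)$ equals

$$\sum_i(h_i^2-h_i^{*2})(X_i^2-a_i)-2\sum_i(h_i-h_i^*)\{X_i(\xi_i-\sqrt\nu\eta_i)-1\}.$$

The random factors are centered, are independent for different $i$, and have variances at most $4\nu a_i$. A quadratic polynomial in Gaussian variables satisfies $\|\cdot\|_4\le3\|\cdot\|_2$. For $s,s'$ on the same side of $s^*$, monotonicity of the $h_i$ therefore gives

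$$\|W(s)-W(s')\|_4^2\le C\nu\sum_ia_i(h_i(s)-h_i(s'))^2\le C\nu|D(s)^2-D(s')^2| .$$

On each side, use $D^2$ as the parameter and divide the range $D^2\le u$ dyadically. The largest of the $2^j$ increments at level $j$ has $L^4$ norm at most $C\sqrt{\nu u}\,2^{-j/4}$. Summing over $j$ gives

$$\Big\|\sup_{D^2\le u}|W|\Big\|_4\le C\sqrt{\nu u}.$$

Write $\Psi=\Psi(\nu)$ and $Z_j=\sup\{|W(s)|:\Delta(s)\le2^j\Psi\}$. Lemma 2 gives $\|Z_j\|_4\le C2^{j/2}\Psi$. Put $M=\sup_s(|W|-\Delta/2)$. Since $(Z-a)_+\le Z^4/a^3$,

$$E[M]\le E[Z_0]+\sum_{j\ge1}E[(Z_j-2^{j-2}\Psi)_+]\le C\Psi\sum_{j\ge0}2^{-j}.$$

This proves (9). For (10), delete $\eta$ and repeat the argument with $\nu=1$. This gives $E[M_0]\le C\Psi(1)\le C\sqrt m$.

## Appendix B: Proof of Lemma 6

We choose $\beta$ small first, and then $K_1$ large. The hypothesis gives $m\ge\nu\ge K_1$ and $b\ge U/C\ge c\beta\sqrt{K_1m}$. Thus $m,\nu,b$, and $U$ are large.

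By (14),

$$\bar d\le7U/x_1=7\sqrt{\beta\nu b},\qquad \max(\bar d/m,\bar d/b)\le7\gamma H^{1/3}\le C\beta^{1/3}. \tag{18}$$

Hence both networks are well defined. Also $H=U/(m\gamma)\ge1/\nu$ for large $K_1$. It follows that $b\le m/H\le m\nu$, and

$$\bar d\le7\nu\sqrt{\beta m}. \tag{19}$$

Let $\Pi$ be the orthogonal projection onto the complement of the plane spanned by $X^{(1)}$ and $X^{(2)}$. Both curves are fixed functions of the five statistics

$$S_j=|X^{(j)}|^2,\quad B_j=X^{(j)}\cdot Y^{(j)}\quad(j=1,2),\qquad Q=|\Pi Y|^2 .$$

Below, $d\in\{1,\bar d\}$, and all $O_p$ bounds are uniform in the parameters.

*1) The conditional law of $(B_1,B_2,Q)$.* Given $X$, these three variables are independent, and

$$B_j\sim N(X^{(j)}\cdot\theta^{(j)},\nu S_j).$$

Put $\mu_1=A_1$ and $\mu_2=A_2-m$. Then

$$S_j=A_j+O_p(\sqrt{A_j}),\qquad X^{(j)}\cdot\theta^{(j)}=\mu_j+O_p(\bar d+\sqrt{A_j}).$$

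Since $A_j\ge b$, (18) shows that the conditional law of $B_j$ is within $O_p(\sqrt\beta+\nu^{-1/2})$ of $N(\mu_j,\nu S_j)$ in total variation.

The variable $Q/\nu$ is conditionally chi-square with $m-2$ degrees of freedom and noncentrality $|\Pi\theta|^2/\nu$. As $\Pi X=0$,

$$|\Pi\theta|^2=|\xi|^2-N_1^2-N_2^2,\qquad N_j=\xi^{(j)}\cdot X^{(j)}/\sqrt{S_j}.$$

Here $N_1^2\le|\xi^{(1)}|^2=O_p(\bar d)$ and $N_2=(m-d)/\sqrt{A_2}+O_p(1)$. Therefore

$$|\Pi\theta|^2=m-m^2/A_2+O_p(\bar d+\sqrt m).$$

The noncentral chi-square density satisfies $\partial_\mu f_{n,\mu}=(f_{n+2,\mu}-f_{n,\mu})/2$. For central densities, $\|f_{n+2,0}-f_{n,0}\|_1=E|\chi_n^2/n-1|\le\sqrt{2/n}$. The Poisson mixture formula extends this bound to every $\mu$. Thus the law is $C/\sqrt m$-Lipschitz in its noncentrality. By (19), replacing the noncentrality with $(m-m^2/A_2)/\nu$ costs $O_p(\sqrt\beta+1/\nu)$.

We have replaced the conditional law of $(B_1,B_2,Q)$ by one that depends on $(S_1,S_2)$ but not on $d$. Total variation distances are bounded by one, so the expected cost of this replacement is as small as we wish.

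*2) The law of $(S_1,S_2)$.* These variables are independent. The mean of $S_j$ is $A_j$ and its variance is $4A_j-2d_j\ge2A_j$, where $(d_1,d_2)=(d,m-d)$.

We use Chatterjee's inequality [11, Theorem 2.2]. Let $g$ be a $C^2$ function of a standard normal vector, with finite fourth moment and variance $\sigma^2$. Its total variation distance from the normal law with the same mean and variance is at most

$$2\sqrt5\,(E|\nabla g|^4)^{1/4}(E\|\nabla^2g\|_{\rm op}^4)^{1/4}/\sigma^2 .$$

For $S_j$, this is at most $C/\sqrt{A_j}$. The normal approximations for $d=1$ and $d=\bar d$ have equal means. By (18), their variance ratio is $1+O(\beta^{1/3})$. Hence the two laws of $(S_1,S_2)$ are also as close as we wish, and the lemma follows.

## Appendix C: Proof of Theorem 4

Constants now depend on $\kappa$, and the notation is local to this appendix. Put $n=rt$ and $n'=r't$. Let $\Sigma,\Sigma'$ be the empirical second moment matrices of the whitened training and validation inputs.

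Use the coordinates $\sqrt{n/m}\,G^{1/2}(w-w(0))$. The teacher $\vartheta$ satisfies $|\vartheta|^2\le n/m$. The training estimator is $\vartheta+\zeta$, where $\zeta=\Sigma^{-1/2}\xi/\sqrt m$ and $\xi$ is standard normal and independent of the inputs. The trajectory is $\vartheta+\zeta-p(s)$, where

$$p(s)=P_s(\vartheta+\zeta),\qquad P_s=e^{-sG\Sigma}=G^{1/2}e^{-s\hat G}G^{-1/2},\qquad\hat G=G^{1/2}\Sigma G^{1/2}.$$

Put $\ell=|p|^2-2\zeta^Tp$. Then

$$\mathcal E_{\rm cv}-\mathcal E_{\rm all}=\Big(\frac{tm}{n-m-1}-\frac{tm}{t-m-1}\Big)+\frac{tm}n\,E[\ell(\hat s)]. \tag{20}$$

The first term is of order $m/\nu$. The time $\hat s$ minimizes

$$v=\ell+p^T(\Sigma'-I)(p-2\zeta)+2\sigma q^Tp,\qquad\sigma=\sqrt{\nu/m}. \tag{21}$$

Here $q=n'^{-1/2}\sum_j\epsilon_jg_j$ is formed from the validation noises $\epsilon_j$ and whitened inputs $g_j$. For fixed vectors $a,a'$, moment bounds for independent sums give

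$$\|q^Ta\|_{16}\le C|a|,\qquad\|a^T(\Sigma'-I)a'\|_{16}\le C|a||a'|/\sqrt{n'} . \tag{22}$$

Note that $1/\sqrt{n'}=\sigma\sqrt{m/n}$.

Let $\Omega=\{\|\Sigma-I\|\le\iota\}$, with $\iota$ a small constant. For large $t/m$, the standard bound on singular values of Gaussian matrices gives $P(\Omega^c)\le2e^{-cn}$. We always have $|\ell|\le C(|\vartheta|^2+|\zeta|^2)$, and $E|\zeta|^4\le C$. Thus $\Omega^c$ contributes $O(m^{-1/2})$ to $E[\ell(\hat s)]$. On $\Omega$, every $a\ne0$ satisfies

$$1-\kappa\iota\le-\frac d{ds}\log|P_sa|\le\kappa+\kappa\iota . \tag{23}$$

*Proof of (a).* By (20), we need $E[\ell(\hat s)]\le C/\sqrt m$. Work on $\Omega$, and put

$$g(s)=E[\zeta^Tp(s)\mid\Sigma]=\frac1m{\rm tr}(e^{-s\hat G}\hat G^{-1}G),\qquad\bar\ell=|p|^2-2g,\qquad\Gamma=-\min_s\bar\ell\ge0 .$$

The function $g$ is a positive combination of exponentials with rates at most $\kappa(1+\iota)$. Since $\kappa<2$, (23) shows that $|p|^2/g$ decays at least at a fixed exponential rate when $\iota$ is small. If $|p(s)|^2<4g(s)$, then $|p|^2\le g$ a bounded time later, so $\Gamma\ge cg(s)$. Whether or not this case occurs,

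$$|p(s)|^2\le2\bar\ell(s)+C\Gamma . \tag{24}$$

We also need a slicing bound. Let $N$ be a smooth process with $N(\infty)=0$ and $\|N'(s)\|_4\le\tau|P_sa|$, where $\Sigma$ and $a$ are fixed. Then

$$E\big[\sup_s\{|N(s)|-\varepsilon|P_sa|^2\}\big]\le C\tau^2/\varepsilon . \tag{25}$$

Indeed, by (23), $\sup_{s\ge j}|N|$ has $L^4$ norm at most $C\tau|P_ja|$. The interval $[j,j+1]$ therefore contributes at most

$$C\min\{\tau|P_ja|,\ \tau^4\varepsilon^{-3}|P_ja|^{-2}\}.$$

Summing the two geometric series proves (25).

Fix a small constant $\varepsilon>0$. The differences $\ell-\bar\ell$ and $v-\bar\ell$ consist of four kinds of terms.

1) For $\zeta^TP_s\vartheta$, apply (25) given $\Sigma$, with $\tau=C/\sqrt m$ and with $m^{-1/2}$ in place of $\varepsilon$. Then use $|P_s\vartheta|^2\le2|p|^2+2|\zeta|^2$.

2) The derivative of the centered term $\zeta^TP_s\zeta-g$ has standard deviation at most $Ce^{-s/2}/\sqrt m$. Its expected absolute supremum is therefore at most $C/\sqrt m$.

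3) For $p^T(\Sigma'-I)\zeta$ and $\sigma q^Tp$, apply (25) given the training set, with $\tau=C\sigma(1+|\zeta|)$. Here $\sigma^2\le2/\sqrt m$.

4) Given the training set, $\sup_{s\ge j}|p^T(\Sigma'-I)p|$ has $L^{16}$ norm at most $C|p(j)|^2/\sqrt{n'}$. Since $n'\ge\sqrt t/3$, a union bound shows that this term is at most $\varepsilon|p|^2/4$ throughout $[0,t]$, except with conditional probability $Ct^{-3}$. The exceptional event and the supremum over $s\ge t$ each contribute $O(m^{-1/2})$ in expectation.

Outside the exceptional event, for large $m$, we thus have

$$\max(|\ell-\bar\ell|,|v-\bar\ell|)\le\varepsilon|p|^2+M\quad\text{for all }s,$$

where $M\ge0$ and $E[M;\Omega]\le C/\sqrt m$. Compare $v(\hat s)$ with the value of $v$ at a minimizer of $\bar\ell$. For small $\varepsilon$, (24) gives $\bar\ell(\hat s)\le-\Gamma/2+4M$, and then $\ell(\hat s)\le7M$. This proves (a).

*Proof of (b).* Take $\vartheta=\omega e_1$ with $\omega\in[1,2]$. Let $\Omega'$ be the part of $\Omega$ where $|\zeta_1|\le2\iota$ and $\big||\zeta|-1\big|\le2\iota$. Its complement has probability at most $Ce^{-cm}$. It is negligible for a lower bound, because $\ell\ge-|\zeta|^2$.

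*1) Late times.* On $\Omega'$, the matrix $G\Sigma$ has a simple eigenvalue $\mu=1+O(\iota)$. Its other eigenvalues exceed $2\mu+c$, because $\kappa>2$. Let $f$ be a unit eigenvector for $\mu$, which depends only on $\Sigma$. Then

$$p(s)=\varrho e^{-\mu s}f+O(e^{-(2\mu+c)s}),\qquad\tfrac12\le|\varrho|\le3 .$$

Hence there is a constant $s_0\ge1$, valid for all small $\iota$, such that

$$\ell(s)\ge\tfrac18e^{-3s}-6|\zeta^Tf|\qquad(s\ge s_0). \tag{26}$$

*2) Choice of the teacher.* On $[0,s_0]$, with $x=e^{-s}$,

$$\ell=\omega^2x^2-2x^\kappa+x^{2\kappa}+O(\iota).$$

For $\omega=2$, the main term is at least $2e^{-2s_0}$. For $\omega=1$, it vanishes at $x=1$ with derivative $2$, so it takes negative values. Put $\Lambda=\min_{[0,s_0]}\ell$. Fix $\iota$ so that, on $\Omega'$, we have $\Lambda\le-c$ for $\omega=1$ and $\Lambda\ge c$ for $\omega=2$.

On $[1,2]\times\Omega'$, the function $\Lambda$ is $C$-Lipschitz in $(\omega,\Sigma,\zeta)$, with the operator norm for $\Sigma$. It is therefore $C/\sqrt m$-Lipschitz in the standard normal variables formed by $\xi$ and the whitened training inputs. Extend it jointly in $\omega$ and these variables to a bounded function with Lipschitz constants of the same orders.

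By the Gaussian Poincaré inequality, the extension has variance at most $C/m$. Its mean is continuous in $\omega$ and, for large $m$, passes from below $-c/2$ to above $c/2$. For any sufficiently small constant $c_0$, we can thus choose $\omega$ so that the mean equals $\gamma=c_0\sigma$. Put

$$M=|\Lambda-\gamma|+6|\zeta^Tf| .$$

Then $E[M;\Omega']\le C/\sqrt m$.

*3) The validation error.* Condition on a training set in $\Omega'$, and let $s_1\le s_0$ attain $\Lambda$. By (23), $|p(s_1)|\ge c_1$ for a constant $c_1>0$.

Given the validation noises, $q^Tp(s_1)$ is centered normal with variance $|p(s_1)|^2\sum_j\epsilon_j^2/n'$. The Paley–Zygmund inequality gives $P(\sum_j\epsilon_j^2/n'\ge1/4)\ge3/16$. Therefore $q^Tp(s_1)\le-c_1/4$ with probability at least $1/20$.

Integrating derivatives and using (22), we obtain

$$E\sup_{s\ge s_2}|q^Tp|\le Ce^{-s_2/2},\qquad E\sup_s|p^T(\Sigma'-I)(p-2\zeta)|\le C\sigma\sqrt{m/n}.$$

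Take the constant $s_2\ge s_0$ and the ratio $t/m$ large. These suprema are then at most $c_1/32$ and $c_1\sigma/16$, respectively, except with total probability $1/40$. These choices do not depend on $\omega$, so we may require

$$c_0\le\min(c_1/10,\ e^{-3s_2}/8).$$

Suppose $M\le\gamma$. With conditional probability at least $1/40$, (21) and (26) give, for all $s\ge s_2$,

$$v(s_1)-v(s)\le\gamma+2M-\tfrac5{16}c_1\sigma<0,$$

and hence $\hat s\le s_2$.

On $\Omega'$, the definition of $\Lambda$ and (26) give $\ell(\hat s)\ge\gamma\mathbf 1\{\hat s\le s_2\}-M$. Since $\gamma P(\Omega',M>\gamma)\le E[M;\Omega']$, we conclude that

$$E[\ell(\hat s)]\ge\gamma/80-C/\sqrt m .$$

By (20), the excess is at least $c(m/\nu+\sqrt{m\nu})-C\sqrt m$. The last term is absorbed for large $m$, because $m/\nu+\sqrt{m\nu}\ge m^{2/3}$. This proves (b).

## References

[1] S. Amari, N. Murata, K.-R. Müller, M. Finke, and H. H. Yang, "Asymptotic statistical theory of overtraining and cross-validation," *IEEE Trans. Neural Networks*, vol. 8, pp. 985–996, 1997.

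[2] M. Kearns, "A bound on the error of cross validation using the approximation and estimation rates, with consequences for the training-test split," in *Advances in Neural Information Processing Systems 8*, 1996.

[3] J. Feng and N. Simon, "An analysis of the cost of hyper-parameter selection via split-sample validation, with applications to penalized regression," arXiv:1903.12297, 2019.

[4] G. Maillard, "Local asymptotics of cross-validation in least-squares density estimation," arXiv:2106.09962, 2021.

[5] W. S. Lee, P. L. Bartlett, and R. C. Williamson, "The importance of convexity in learning with squared loss," *IEEE Trans. Inform. Theory*, vol. 44, pp. 1974–1980, 1998.

[6] P. Baldi and Y. Chauvin, "Temporal evolution of generalization during learning in linear networks," *Neural Computation*, vol. 3, pp. 589–603, 1991.

[7] R. Heckel and F. F. Yilmaz, "Early stopping in deep networks: Double descent and how to eliminate it," arXiv:2007.10099, 2020.

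[8] W. T. Stephenson, Z. Frangella, M. Udell, and T. Broderick, "Can we globally optimize cross-validation loss? Quasiconvexity in ridge regression," arXiv:2107.09194, 2021.

[9] A. Kneip, "Ordered linear smoothers," *Ann. Statist.*, vol. 22, pp. 835–866, 1994.

[10] P. C. Bellec and D. Yang, "The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers," arXiv:1905.12517, 2019.

[11] S. Chatterjee, "Fluctuations of eigenvalues and second order Poincaré inequalities," *Probab. Theory Related Fields*, vol. 143, pp. 1–40, 2009.
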